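\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Tr}{\mathrm{Tr}}
\def\C{\mathbb{C}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Fc{\mathcal{F}}
\def\id{\mathbf{1}}
\def\i{{\rm i}}
\def\d{{\rm d}}
\def\eps{\varepsilon}
\def\fs{\mathfrak{s}}
\def\ft{\mathfrak{t}}

\title{\Large\bf The switching cost of reaching a small ball:\\
a $\log\log$ law for jump-diffusions with scalar noise in general position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
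Hysteresis laws stabilize a switched jump-diffusion by steering it into a small ball, where a local controller takes over. We determine how many switches the steering needs. The state lies in $\R^n$, $n\ge2$, and each mode is driven by one real Brownian motion and by jumps of bounded rate. We assume that the noise directions at the target are nonzero and span $\R^n$, that the drifts are in general position with respect to them, that jumps do not concentrate at the target, and that every fixed neighbourhood of the target is reachable at finite cost. Then the least expected value of time plus number of switches needed to come within distance $\eps$ is $(n-1)\log_2\log(1/\eps)+O(1)$. A cyclic hysteresis rule attains this value, and the lower bound holds for all adapted laws. With fewer than $n$ modes in general position, or with noise of rank at least two in every mode, the cost is at least of order $\log(1/\eps)$. For stochastic master equations on $\C^d$ with a pure initial state, perfect detection and at least $2d-2$ generic homodyne modes, reaching a pure target with infidelity $\eps$ costs $(2d-3)\log_2\log(1/\eps)+O(1)$. Heterodyne detection of the same channels costs at least of order $\log(1/\eps)$.
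\end{abstract}

\section{Introduction}

Hysteresis is the standard way to keep a switching controller from switching too often~\cite{MMG,HLM}. In quantum feedback, Mirrahimi and van Handel~\cite{MvH} used it to join a controller that approaches the target with one that captures it. Switching among dissipative generators was developed in~\cite{GT,LGT}; see~\cite{LZGD} for a recent survey of the field.

Liang and Guo~\cite{LG} extended the two-phase scheme to classical and quantum jump-diffusions in which every mode has its own real Brownian motion. One mode has a Lyapunov function on a ball around the target, and the others steer the state into that ball. They conclude that almost every trajectory switches finitely often. The ball may be very small, and their argument does not count the switches spent on reaching it. This suggests a question:
\begin{quote}
\emph{How many switches are needed to enter a ball of radius $\eps$?}
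\end{quote}
Time must also be charged, since a recurrent mode finds any ball if one waits long enough. We therefore minimize the expected time plus the expected number of switches.

The answer comes from the fact that the noise is scalar. A real Brownian motion hits a prescribed level exactly, and from distance $r$ it typically does so in time $r^2$. In that time the drift moves the other coordinates by only $r^2$. Cancelling the coordinates in turn therefore squares the error once every $n-1$ switches, as in a quadratically convergent Gauss--Seidel iteration~\cite{OR}. We show that generically no law does better. Any $n-1$ modes leave one direction free of noise, and the corresponding coordinate acts as a clock. The state then behaves like space-time Brownian motion, which does not hit points.

We know of no earlier result on this question. The switch counts in~\cite{HLM} are upper bounds for a given deterministic logic. Optimal switching of Brownian motions is studied in~\cite{MSV} without switching costs, and in~\cite{DV} with such costs in dimension one. Recurrence of walks that choose adaptively among finitely many covariances is studied in~\cite{PPS,ENP}, where switches are free. The idea of driving a degenerate diffusion to a point by infinitely many alternations in finite time appears in the couplings of~\cite{BCK}. Steering a quantum state by measurement back-action alone is considered in~\cite{Jac}.

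The results are as follows. Hypotheses \textbf{A1}--\textbf{A4} are stated in Section~\ref{ssec:sde}.
\begin{enumerate}
\item \textbf{Lower bounds.} If jumps do not concentrate at the target and the drifts are in general position (\textbf{A1}, \textbf{A2}), every law obeys a pathwise bound on its accuracy in terms of its switch count (Theorem~\ref{thm:lower}). Proposition~\ref{prop:rank} treats noise of higher rank.
\item \textbf{The optimal cost.} If moreover the noise directions span and fixed neighbourhoods are reachable (\textbf{A3}, \textbf{A4}), the optimal cost is
\[
(n-1)\log_2\log(1/\eps)+O(1),
\]
and a cyclic hysteresis law attains it (Theorem~\ref{thm:main}). This gives an explicit switch count for two-phase stabilization (Corollary~\ref{cor:stab}).
\item \textbf{Quantum state preparation.} For pure states, perfect detection and generic coefficients, the constant is $2d-3$ as soon as there are $2d-2$ homodyne modes. With fewer modes, or with heterodyne detection, the cost is at least logarithmic (Theorem~\ref{thm:quantum}).
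\end{enumerate}

\subsection{Preliminaries: Switched equations and their cost}\label{ssec:sde}

Let $n\ge2$, $[m]=\{1,\dots,m\}$ and $\Lambda_r=\{x\in\R^n:|x|<r\}$. The target is the origin. As in~\cite{LG}, consider
\begin{equation}\label{eq:sde}
\d X_t=\sum_{k=1}^m u^k_t\Big(f_k(X_{t-})\d t+g_k(X_{t-})\d W^k_t+\int_{|z|\le c}h_k(X_{t-},z)\tilde N^k(\d t,\d z)\Big),\qquad X_0=x_0\ne0 .
\end{equation}
The $W^k$ are real Brownian motions and the $\tilde N^k$ are compensated Poisson measures of intensity $\d t\,\d z$. They are independent, and have these properties relative to a filtration $(\Fc_t)$ satisfying the usual conditions. Put
\[
\hat f_k=f_k-\int_{|z|\le c}h_k(\cdot,z)\,\d z,\qquad b_k=\hat f_k-\tfrac12(Dg_k)g_k .
\]
Throughout, $\hat f_k$ and $g_k$ are Lipschitz, $g_k$ is $\mathcal C^2$, and $h_k$ is measurable and bounded on bounded sets. Between jumps, mode $k$ follows the diffusion
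\begin{equation}\label{eq:Y}
\d Y_t=\hat f_k(Y_t)\d t+g_k(Y_t)\d W_t=b_k(Y_t)\d t+g_k(Y_t)\circ\d W_t .
\end{equation}

\begin{definition}
A \emph{switching law} consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\infty$ with $\tau_i\to\infty$ almost surely, and $\Fc_{\tau_i}$-measurable modes $p_i\in[m]$. It sets $u^k_t=\id_{\{k=p_i\}}$ on $(\tau_i,\tau_{i+1}]$. It is a \emph{feedback law} if its decisions are measurable non-anticipative functionals of the path of $X$. Let
\[
S_t=\#\{i\ge1:\tau_i<t\},\qquad T_\eps=\inf\{t\ge0:|X_t|\le\eps\}.
\]
The \emph{switching cost} is $\mathsf J_\eps(x_0)=\inf\E[T_\eps+S_{T_\eps}]$, the infimum being over all switching laws.
\end{definition}

For each law, \eqref{eq:sde} has a unique strong solution, obtained by pasting solutions of \eqref{eq:Y} at switches and jumps. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the coefficients and on $x_0$, but not on $\eps$, $t$ or the law.

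Call a nonempty set $I\subset[m]$ \emph{transversal} if
\[
b_k(0)\notin\mathrm{span}\{g_j(0):j\in I\}\qquad\text{for every }k\in I .
\]

\begin{assumption} Each result uses some of the following hypotheses.
\begin{itemize}
\item[\textbf{\emph{A1}}:] There are a finite set $Z\ni0$, at whose points no $g_k$ vanishes, and $\kappa\ge1$ such that, for all $k\in[m]$ and $r\in(0,1]$,
\[
\mathrm{dist}(x,Z)>\kappa r\quad\Longrightarrow\quad\mathrm{Leb}\{z\in[-c,c]:|x+h_k(x,z)|\le r\}\le\kappa r .
\]
\item[\textbf{\emph{A2}}:] Every nonempty set of at most $n-1$ modes is transversal.
\item[\textbf{\emph{A3}}:] The vectors $g_1(0),\dots,g_m(0)$ span $\R^n$.
\item[\textbf{\emph{A4}}:] For every $r>0$ there is a feedback law under which $\E[T_r+S_{T_r}]$ is bounded on bounded sets of initial states.
\end{itemize}
\end{assumption}

\begin{remark}
Hypothesis \textbf{A1} excludes jumps that reset the state to the target. If all $g_k(0)\ne0$, it holds with $Z=\{0\}$ when there are no jumps, when $h_k(x,z)=zv_k$, or when $|x+h_k(x,z)|\ge\delta|x|$ for some $\delta>0$. Hypothesis \textbf{A2} holds for almost every choice of the vectors $b_k(0),g_k(0)$, and so does \textbf{A3} if $m\ge n$. Hypothesis \textbf{A4} asks for no rate in $r$, and Lemma~\ref{lem:reach} gives a test for it. All four hold, for example, when $m=n$, $h_k=0$, $g_k$ is the basis vector $e_k$, and $f_k(x)=(1,\dots,1)-x$. In this example the switches change only the direction of the noise.
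\end{remark}

\subsection{Preliminaries: Pure-state master equations}\label{ssec:sme}

Let $H_0,\dots,H_m$ be Hermitian matrices on $\C^d$, and let $C_k,D_k$ be complex matrices describing homodyne detection and photon counting. We consider the switched master equation of~\cite{LG} with perfect detection, that is, without unmonitored channels:
\begin{equation}\label{eq:sme}
\d\rho_t=\sum_{k=1}^m u^k_t\Big(\mathcal L_k(\rho_{t-})\d t+\mathcal G_{C_k}(\rho_{t-})\d W^k_t+\int_0^{v_k(\rho_{t-})}\Big(\frac{D_k\rho_{t-}D_k^*}{v_k(\rho_{t-})}-\rho_{t-}\Big)\tilde N^k(\d t,\d z)\Big).
\end{equation}
Here $v_k(\rho)=\Tr(D_k\rho D_k^*)$ and
\begin{align*}
\mathcal L_k(\rho)&=-\i[H_0+H_k,\rho]+C_k\rho C_k^*+D_k\rho D_k^*-\tfrac12\{C_k^*C_k+D_k^*D_k,\rho\},\\
\mathcal G_C(\rho)&=C\rho+\rho C^*-\Tr[(C+C^*)\rho]\rho .
\end{align*}
See~\cite{BG,Pel} for well-posedness. Pure states remain pure. Indeed, It\^o's formula shows that $\rho_t=\psi_t\psi_t^*/|\psi_t|^2$, where $\psi$ jumps to $D_k\psi$ at a count and otherwise follows
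\begin{equation}\label{eq:psi}
\d\psi_t=\big(A_k+\Tr[(C_k+C_k^*)\rho_t]\,C_k\big)\psi_t\,\d t+C_k\psi_t\circ\d W^k_t,
\end{equation}
with $A_k=-\i(H_0+H_k)-\frac12(C_k^*C_k+C_k^2+D_k^*D_k)$. Thus \eqref{eq:sme} restricts to a switched jump-diffusion on projective space, a compact manifold of real dimension $2d-2$.

\section{Lower bounds on the number of switches}\label{sec:lower}

For a unit vector $\nu$, define the parabolic gauge $\|x\|_\nu=\max\{|x|,|\nu\cdot x|^{1/2}\}$. It satisfies
\begin{equation}\label{eq:gauge}
|x|\le\|x\|_\nu\le|x|^{1/2}\qquad\text{for }|x|\le1 .
\end{equation}
The next lemma is a quantitative form of the classical polarity of points for the heat equation. A mode with drift but no noise in the direction $\nu$ is unlikely to reduce this gauge by a large factor.

\begin{lemma}\label{lem:leg}
Suppose that $g_k(0)\ne0$, $\nu\cdot g_k(0)=0$ and $\nu\cdot b_k(0)\ne0$. There are $\gamma,K>0$ such that the following holds for all small $R>0$. If $Y$ solves \eqref{eq:Y} from $x\in\Lambda_R\setminus\{0\}$ and $\eta$ is its exit time from $\Lambda_R$, then
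\[
\P\Big(\inf_{t<\eta}\|Y_t\|_\nu\le\theta\|x\|_\nu\Big)\le K\theta^\gamma\qquad\text{for all }\theta\in(0,1].
\]
\end{lemma}

\begin{proof}
It suffices to treat one small $R$, since decreasing $R$ shrinks the event. Drop the index $k$ and assume $\nu\cdot b(0)>0$.

\emph{Step 1: a coordinate without noise.} Let $\varphi_s$ be the flow of $g$. The map $(s,v)\mapsto\varphi_s(v)$, with $v\in g(0)^\perp$, is a $\mathcal C^2$ diffeomorphism near the origin. Define $y$ near $0$ by $y(\varphi_s(v))=\nu\cdot v$. Then $y$ is $\mathcal C^2$, $\nabla y\cdot g=0$ and $y(x)=\nu\cdot x+O(|x|^2)$. Hence
\[
\varrho(x):=\max\{|x|,|y(x)|^{1/2}\}
\]
lies between two constant multiples of $\|x\|_\nu$, and we may prove the lemma for $\varrho$.

Differentiating $\nabla y\cdot g=0$ along $g$ gives $g^\top(D^2y)g=-\nabla y\cdot(Dg)g$. By It\^o's formula,
\[
\d y(Y_t)=(\nabla y\cdot b)(Y_t)\,\d t\qquad(t<\eta).
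\]
Fix $R$ and $B\ge1$ such that $1/B\le\nabla y\cdot b\le B$ on $\bar\Lambda_R$.

\emph{Step 2: one scale.} We claim that there are $\bar r,p>0$ such that
\begin{equation}\label{eq:scale}
r:=\varrho(x)\le\bar r\quad\Longrightarrow\quad\P\big(\varrho(Y_t)>r/2\text{ for all }t<\eta\big)\ge p .
\end{equation}
For $2Br^2\le t<\eta$ we have $y(Y_t)\ge r^2$, so only times $t\le2Br^2$ matter. On these times the stopped process has second moment at most $Kr^2$. Since $g$ is Lipschitz, Doob's inequality gives
\[
\E\sup_{t\le2Br^2\wedge\eta}|Y_t-x-g(0)W_t|^2\le Kr^4 .
\]
Outside an event of probability at most $Kr^2$, this error therefore stays below $r/4$. Assume that it does. There are two cases.

If $|x|=r$, consider the event that $|g(0)W_t|\le r/4$ on $[0,2Br^2]$. On it, $|Y_t|>r/2$ at all relevant times.

If $|y(x)|=r^2$, then $|y(Y_t)|\ge r^2/2$ for $t\le r^2/(2B)$. Consider the event that $|g(0)W_t|\ge2r$ on $[r^2/(2B),2Br^2]$. On it, $|Y_t|\ge2r-r-r/4>r/2$ at the remaining times.

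By Brownian scaling, both events have positive probabilities that do not depend on $r$. This proves \eqref{eq:scale} for small $\bar r$.

\emph{Step 3: iteration.} If $\varrho(x)\le\bar r$, continuity and the strong Markov property show that $\varrho(Y)$ reaches $2^{-j}\varrho(x)$ before $\eta$ with probability at most $(1-p)^j$. This is the required power bound. If $\varrho(x)>\bar r$, apply it from the first time at which $\varrho(Y)=\bar r$. Since $\varrho$ is bounded on $\bar\Lambda_R$, this changes only $K$.
\end{proof}

To pass from one mode to a whole trajectory, fix $R\in(0,1]$, put $\ft_0=0$, and for $a\ge1$ let
\begin{equation}\label{eq:runs}
\fs_a=\inf\{t\ge\ft_{a-1}:|X_t|\le R/2\},\qquad\ft_a=\inf\{t>\fs_a:|X_t|\ge R\text{ or }X_t\ne X_{t-}\}.
\end{equation}
We call $[\fs_a,\ft_a)$ the $a$-th \emph{run}. During a run, $X$ is continuous and stays in $\Lambda_R$. Outside the runs, $|X_t|>R/2$. The switching times cut each run into intervals of positive length, which we call \emph{legs}. Lemma~\ref{lem:runs} shows that, under \textbf{A1}, every law satisfies
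\begin{equation}\label{eq:starts}
\E\Big[\sum_{a:\ i<\fs_a\le i+1}|X_{\fs_a}|^{-1/2}\,\Big|\,\Fc_i\Big]\le K,\qquad i=0,1,2,\dots
\end{equation}
So runs are not too frequent, and they rarely start very near the target.

\begin{theorem}\label{thm:lower}
Assume \emph{\textbf{A1}}. For every switching law there is a random variable $\Xi\ge1$, with $\E\,\Xi\le K$, such that the following statements hold almost surely for all $t\ge0$.
\begin{enumerate}[(i)]
\item If $q\ge1$ is an integer and all nonempty sets of at most $q$ modes are transversal, then
\[
\log(1/|X_t|)\le K\,2^{S_t/q}\log\big(\Xi\,(2+t)\big).
\]
\item If $[m]$ is transversal, then $\log(1/|X_t|)\le K\big(S_t+\log(\Xi\,(2+t))\big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the gain on a leg.} For each transversal $I$, choose a unit vector $\nu_I$ with $\nu_I\cdot g_k(0)=0$ and $\nu_I\cdot b_k(0)\ne0$ for all $k\in I$. This is possible because the second condition removes finitely many proper subspaces from $\{g_k(0):k\in I\}^\perp$. Write $\|\cdot\|_I$ for the corresponding gauge. Choose $R\le1$ and $\gamma$ so that Lemma~\ref{lem:leg} applies to all pairs $(k,\nu_I)$ with $k\in I$.

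If the $j$-th leg of the $a$-th run is $[s,s')$ and has mode $k$, set
\[
\Delta_{a,j}=\max_{I\ni k\text{ transversal}}\ \sup_{s\le t<s'}\log\frac{\|X_s\|_I}{\|X_t\|_I}\ \ge0 .
\]
Set $\Delta_{a,j}=0$ if there is no such leg or no such $I$. Almost surely $X_s\ne0$ at the start of every leg, by \eqref{eq:starts}, Lemma~\ref{lem:leg} and induction on $j$.

The endpoints $s,s'$ are stopping times and $k$ is $\Fc_s$-measurable. On the leg, $X$ coincides with a solution of \eqref{eq:Y} that has not left $\Lambda_R$. With $\beta=\gamma/2$, Lemma~\ref{lem:leg} therefore gives $\E[e^{\beta\Delta_{a,j}}|\Fc_s]\le M$ for a constant $M\ge1$. Put $\Sigma_{a,j}=\Delta_{a,1}+\dots+\Delta_{a,j}$. Since $\Delta_{a,j}$ is $\Fc_{s'}$-measurable, successive conditioning yields $\E\,e^{\beta\Sigma_{a,j}}\le M^j$.

\emph{Step 2: the variable $\Xi$.} Define
\[
\Xi=1+\sum_{a:\ \fs_a<\infty}\frac{|X_{\fs_a}|^{-1/2}}{(1+\fs_a)^2}+\sum_{a,j\ge1}\frac{e^{\beta\Sigma_{a,j}}}{a^2(2M)^j}.
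\]
A run starting at time $0$ contributes $|x_0|^{-1/2}$ to the first sum. Hence $\E\,\Xi\le K$, by \eqref{eq:starts} and Step~1.

Fix $t$ and let $L=\log(\Xi(2+t))\ge\log2$. Both claims are immediate if $t$ lies in no run, so let $t$ lie in the $a$-th run. The first sum is at least $a(1+t)^{-2}$, so $\log a\le2L$. Bounding single terms of the two sums by $\Xi$ now gives
\begin{equation}\label{eq:Xi}
\log(1/|X_{\fs_a}|)\le4L,\qquad\Sigma_{a,j}\le K(j+L)\quad\text{for all }j .
\end{equation}
Moreover, $t$ belongs to one of the first $S_t+2$ legs of this run.

\emph{Step 3: conclusion.} Consider consecutive legs of the run, starting at time $s$ and ending with the $j$-th leg. Suppose that their modes lie in one transversal set $I$. For every time $s'$ in these legs, \eqref{eq:gauge} and the continuity of $X$ give
\begin{equation}\label{eq:block}
\log\frac1{|X_{s'}|}\le2\log\frac1{\|X_{s'}\|_I}\le2\log\frac1{\|X_s\|_I}+2\Sigma_{a,j}\le2\log\frac1{|X_s|}+2\Sigma_{a,j}.
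\end{equation}
With $s=\fs_a$ and $I=[m]$, this and \eqref{eq:Xi} prove (ii).

For (i), let $\ell_0=\log(1/|X_{\fs_a}|)$, and let $\ell_i$ be the supremum of $\log(1/|X|)$ over the first $iq$ legs of the run. Each block of $q$ legs uses a transversal set of modes. So \eqref{eq:block} gives $\ell_i\le2\ell_{i-1}+2\Sigma_{a,iq}$. By \eqref{eq:Xi},
\[
2^{-i}\ell_i\le\ell_0+K\sum_{i'\ge1}2^{-i'}(i'q+L)\le KL .
\]
Taking $i=\lceil(S_t+2)/q\rceil$ proves (i).
\end{proof}

A second noise direction in each mode forces a logarithmic cost, however many modes there are.

\begin{proposition}\label{prop:rank}
In \eqref{eq:sde}, let the $W^k$ be vector-valued and the $g_k$ matrix-valued. Assume \emph{\textbf{A1}} and $\mathrm{rank}\,g_k(0)\ge2$ for all $k$. Then $\mathsf J_\eps(x_0)\ge K^{-1}\log(1/\eps)-K$.
\end{proposition}

\begin{proof}
Fix $k$. Choose linear coordinates $v=Q_kx$ in which $g_k(0)g_k(0)^\top$ becomes an orthogonal projection $P$. Since $\Tr P\ge2$,
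\[
\Tr(P\,D^2\log|v|)=\frac{\Tr P-2|Pv|^2/|v|^2}{|v|^2}\ge0,\qquad\Tr(P\,D^2|v|)=\frac{\Tr P-|Pv|^2/|v|^2}{|v|}\ge\frac1{|v|}.
\]
Let $U_k=-\log|v|-B|v|$. When the generator of \eqref{eq:Y} is applied to $U_k$ on $\bar\Lambda_1\setminus\{0\}$, the drift and the Lipschitz variation of $g_k$ contribute at most $K/|v|+KB$. The total is thus at most $(K-B/2)/|v|+KB$. Choose $B$ large and then $R\le1$ small, so that this is nonpositive on $\bar\Lambda_R\setminus\{0\}$ for every $k$. On that set, $|U_k(x)-\log(1/|x|)|\le M$ for a constant $M$.

Let $\eps<R/2$ and take a law of finite cost. Stop all legs at $T_\eps$, and evaluate $X$ at the end of a leg by its left limit. By optional stopping for $U_k$, the conditional mean increase of $\log(1/|X|)$ over a leg is at most $2M$. Let $\mathsf n$ be the number of runs with $\fs_a\le T_\eps$. There are at most $S_{T_\eps}+\mathsf n$ legs before $T_\eps$, and \eqref{eq:starts} gives
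\[
\E\,\mathsf n\le\E\sum_{a\le\mathsf n}|X_{\fs_a}|^{-1/2}\le K+K\sum_{i\ge0}\P(T_\eps>i)\le K(1+\E T_\eps).
\]
The final value of $\log(1/|X|)$ is nonnegative in each stopped run, and is at least $\log(1/\eps)$ in the last one. The increments over legs are bounded and their number is integrable, so we may sum their expectations:
\[
\log(1/\eps)\le\E\sum_{a\le\mathsf n}\log(1/|X_{\fs_a}|)+2M\,\E[S_{T_\eps}+\mathsf n]\le K\big(1+\E[T_\eps+S_{T_\eps}]\big).\qedhere
\]
\end{proof}

\section{Cyclic hysteresis switching}\label{sec:upper}

\subsection{Design of the switching rule and cost analysis}

We return to scalar noise and assume \textbf{A3}. Relabel the modes so that $g_1(0),\dots,g_n(0)$ is a basis. Let $x^1,\dots,x^n$ be the coordinates of $x$ in this basis, and put $|x|_\infty=\max_j|x^j|$. The active region of mode $k$ will be $\{x^k\ne0\}$: the mode stays on until the state leaves this region. We add a safeguard against unusually large excursions.

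A \emph{$(k,\lambda,r)$-move} from $x$ keeps mode $k$ active until $X^k_t=0$, or until one of the following \emph{alarms} occurs:
\[
X\text{ jumps};\qquad|X^k_t|\ge\lambda r;\qquad|X^j_t-x^j|\ge\lambda^3r^2/n\ \text{ for some }j\ne k .
\]

\begin{lemma}\label{lem:move}
There are constants $\lambda_*\ge2$ and $K_1$ with the following property. If $k\le n$, $\lambda\ge\lambda_*$, $0<r\le\lambda^{-3}$ and $|x|_\infty\le r$, then a $(k,\lambda,r)$-move from $x$ has mean duration at most $2\lambda^2r^2$. It ends with an alarm with probability at most $K_1/\lambda$.
\end{lemma}

\begin{proof}
Let $\eta$ be the duration of the move for the diffusion $Y$ of \eqref{eq:Y}. The move of $X$ is the same unless a jump cuts it short. On $[0,\eta]$ we have $|Y|_\infty\le\lambda r\le\lambda_*^{-2}$. For large $\lambda_*$, the drift $2Y^k\hat f^k_k(Y)+g^k_k(Y)^2$ of $(Y^k)^2$ is at least $1/2$ there. Dynkin's formula gives $\E\eta\le2\lambda^2r^2$.

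We bound the three alarms in turn. A jump by time $\eta$ has probability at most $2c\,\E\eta\le K/\lambda$. Since $Y^k$ does not change sign before $\eta$,
\[
\E|Y^k_\eta|\le r+K\E\eta\le Kr .
\]
So the second alarm has probability at most $K/\lambda$. For $j\ne k$ we have $g^j_k(0)=0$, hence $|g^j_k(Y)|\le K\lambda r$ on $[0,\eta]$, and
\[
\E|Y^j_\eta-x^j|\le K\E\eta+K\lambda r(\E\eta)^{1/2}\le K\lambda^2r^2 .
\]
By Markov's inequality, the third alarm also has probability at most $K/\lambda$.
\end{proof}

Fix $\lambda_0\ge\max\{\lambda_*,4nK_1\}$ so large that $|x|\le\lambda_0^3|x|_\infty$ for all $x$. For $j\ge0$ put
\[
\lambda_j=2^j\lambda_0,\qquad r_j=\lambda_{j+1}^{-3}\,2^{-2^j}.
\]
Then $\lambda_j^3r_j\le1/16$ and $r_{j+1}=\lambda_j^3r_j^2\le r_j/16$. Give the move with index $i=0,1,2,\dots$ the mode $k_i=(i\bmod n)+1$ and the \emph{stage}
\[
j(0)=0,\qquad j(i)=\lfloor(i-1)/(n-1)\rfloor\quad(i\ge1).
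\]
Stage $0$ has $n$ moves, and each later stage has $n-1$.

\begin{definition}[Switching law $\sigma_{\rm cyc}$]
Repeat the following two phases, and stop switching at time $T_\eps$.
\begin{itemize}
\item \emph{Approach.} Use a law given by \textbf{A4} until $|X_t|_\infty\le r_0/2$.
\item \emph{Attempt.} For $i=0,1,2,\dots$, make a $(k_i,\lambda_{j(i)},r_{j(i)})$-move. End the attempt at the first alarm.
\end{itemize}
\end{definition}

The law depends on $\eps$ only through its final time. An attempt uses only the vectors $g_k(0)$ and the number $\lambda_0$, so it needs no knowledge of the drifts beyond a bound.

\begin{proposition}\label{prop:upper}
Assume \emph{\textbf{A3}} and \emph{\textbf{A4}}. For $\eps\le1/4$, the law $\sigma_{\rm cyc}$ satisfies
\[
\E T_\eps\le K,\qquad\E S_{T_\eps}\le(n-1)\log_2\log(1/\eps)+K,
\]
uniformly for $x_0$ in bounded sets.
\end{proposition}

\begin{proof}
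\emph{Step 1: accuracy.} We claim that, if no alarm occurs before move $i$ of an attempt, then this move starts with $|X|_\infty\le r_{j(i)}$. A move of stage $j$ without alarm sets one coordinate to zero, and changes each of the others by at most $r_{j+1}/n$. For $i\le n-1$ this gives $|X|_\infty\le r_0/2+r_1\le r_0$.

For $i\ge n$, each coordinate was set to zero by one of the moves $i-n,\dots,i-1$. It has since been changed only by moves among $i-n+1,\dots,i-1$. These $n-1$ moves have stage at least $j(i-n+1)=j(i)-1$. Each therefore changes it by at most $r_{j(i)}/n$, which proves the claim.

Let $j_\eps=\lceil\log_2\log_2(1/\eps)\rceil\ge1$. At the start of stage $j_\eps$ we have $|X|\le\lambda_0^3r_{j_\eps}\le\eps$. So an attempt without alarm reaches time $T_\eps$ within $(n-1)j_\eps+1$ moves.

\emph{Step 2: one attempt.} By Step~1, Lemma~\ref{lem:move} applies to every move. Condition on the past at the start of an attempt. The attempt ends with an alarm in stage $j$ with probability at most $nK_1/\lambda_j\le2^{-j-2}$. It therefore fails with probability at most $1/2$. Its mean duration is at most $\sum_j2n\lambda_j^2r_j^2\le K$. Its number of moves, multiplied by the indicator of failure, has mean at most $\sum_jn(j+1)2^{-j-2}=n$.

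\emph{Step 3: summation.} The expected numbers of approaches and of attempts are each at most $2$. An alarm leaves the state in a fixed bounded set, because the $h_k$ are bounded on bounded sets. By \textbf{A4}, each approach has conditional expected cost at most $K$. Hence the total time, and the number of switches in approaches and failed attempts, have expectation at most $K$. At most one attempt does not fail, and Step~1 bounds its number of moves.
\end{proof}

\subsection{Optimality and stabilization}

The two bounds match up to an additive constant.

\begin{theorem}\label{thm:main}
Assume \emph{\textbf{A1}} and \emph{\textbf{A2}}, and let $x_0\ne0$ and $\eps\le1/4$.
\begin{enumerate}[(i)]
\item Every switching law with $\E T_\eps<\infty$ satisfies
\[
\E S_{T_\eps}\ge(n-1)\log_2\frac{\log(1/\eps)}{\log(2+\E T_\eps)}-K .
\]
\item If \emph{\textbf{A3}} and \emph{\textbf{A4}} also hold, then
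\[
\mathsf J_\eps(x_0)=(n-1)\log_2\log(1/\eps)+O(1)\qquad(\eps\to0),
\]
and $\sigma_{\rm cyc}$ is optimal up to an additive constant.
\item If $m<n$, then $\mathsf J_\eps(x_0)\ge K^{-1}\log(1/\eps)-K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L=\log(\Xi(2+T_\eps))$. By Jensen's inequality, $\E L\le K\log(2+\E T_\eps)$. Theorem~\ref{thm:lower}(i), with $q=n-1$ and $t=T_\eps$, gives
\[
S_{T_\eps}\ge(n-1)\big(\log_2\log(1/\eps)-\log_2L\big)-K .
\]
Taking expectations and using Jensen's inequality again proves (i).

The function $t-(n-1)\log_2\log(2+t)$ is bounded below on $[0,\infty)$. So (i) gives the lower bound in (ii), and Proposition~\ref{prop:upper} gives the upper bound.

If $m<n$, then $[m]$ is transversal by \textbf{A2}. Taking expectations in Theorem~\ref{thm:lower}(ii) at $t=T_\eps$ proves (iii).
\end{proof}

By (i), allowing an expected time as large as any fixed power of $\log(1/\eps)$ does not lower the constant $n-1$.

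Now add a further mode, the local controller. Suppose that, for some $l>\eps$ and $\alpha<1$, its trajectories from $\bar\Lambda_\eps$ leave $\Lambda_l$ with probability at most $\alpha$, and otherwise converge to $0$ almost surely. This is the property that Liang and Guo derive from their local Lyapunov hypothesis~\cite[Section~3]{LG}. Suppose also that its exits from $\Lambda_l$ land in a ball $\bar\Lambda_M$ containing $x_0$.

\begin{corollary}\label{cor:stab}
Let the modes $1,\dots,m$ satisfy \emph{\textbf{A3}} and \emph{\textbf{A4}}, and let $\eps\le1/4$. Use $\sigma_{\rm cyc}$ until the state enters $\bar\Lambda_\eps$, then the local controller until it leaves $\Lambda_l$, and repeat. Then $X_t\to0$ almost surely, and the expected total number of switches is at most
\[
\frac{(n-1)\log_2\log(1/\eps)+K}{1-\alpha},
\]
where $K$ depends on the local controller only through $M$.
\end{corollary}

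\begin{proof}
Round $i+1$ takes place with probability at most $\alpha^i$. Proposition~\ref{prop:upper} bounds the conditional mean number of switches in each round by the numerator. Almost surely there is a last round, and in it the state converges to $0$.
\end{proof}

\begin{remark}
Hypothesis \textbf{A2} cannot be dropped. If $\hat f_k=0$ and $g_k$ is constant near the target for $k\le n$, then $n$ moves without alarm end exactly at $0$, and $\mathsf J_\eps$ is bounded. Note also that $\sigma_{\rm cyc}$ has no dwell time uniform in $\eps$. If it is never stopped, an attempt without alarm makes infinitely many moves and reaches the target in finite time.
\end{remark}

\section{The switching cost of quantum state preparation}

Let $\bar\psi$ be a unit vector, $\bar\rho=\bar\psi\bar\psi^*$ and $\Pi^\perp=\id-\bar\rho$. For \eqref{eq:sme}, define $\mathsf J_\eps(\rho_0)$ as before, with
\[
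T_\eps=\inf\{t\ge0:1-\Tr(\bar\rho\rho_t)\le\eps\}.
\]
No mode is required to leave $\bar\rho$ invariant. By \emph{heterodyne detection} we mean replacing $\mathcal G_{C_k}\d W^k$ by two such terms, with operators $C_k/\sqrt2$ and $\i C_k/\sqrt2$ and independent Brownian motions. This leaves every generator $\mathcal L_k$ unchanged.

\begin{theorem}\label{thm:quantum}
Let $d\ge2$. Fix $\bar\psi$, the Hamiltonians $H_1,\dots,H_m$, and the operators $D_1,\dots,D_m$. Assume that each $D_k$ is invertible or does not have $\bar\psi$ in its range. For Lebesgue-almost every $(H_0,C_1,\dots,C_m)$ and every pure state $\rho_0\ne\bar\rho$, the following hold as $\eps\to0$.
\begin{enumerate}[(i)]
\item If $m\ge2d-2$, then $\mathsf J_\eps(\rho_0)=(2d-3)\log_2\log(1/\eps)+O(1)$.
\item If $m<2d-2$, then $\mathsf J_\eps(\rho_0)\ge K^{-1}\log(1/\eps)-K$.
\item Under heterodyne detection, $\mathsf J_\eps(\rho_0)\ge K^{-1}\log(1/\eps)-K$ for every $m$.
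\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: coordinates.} Use the chart $\psi=\bar\psi+x$, where $x\in\bar\psi^\perp\cong\R^n$ and $n=2d-2$. Set $|x|=\infty$ outside the chart. The infidelity equals $|x|^2/(1+|x|^2)$. Passing from infidelity to $|x|$ thus changes $\log(1/\eps)$ by a bounded factor, and $\log_2\log(1/\eps)$ by $O(1)$.

The proofs in Sections~\ref{sec:lower} and~\ref{sec:upper}, and that of Lemma~\ref{lem:runs}, use coordinates only in balls around the points of $Z$. Elsewhere they use only the bounded jump rate and the hypotheses. They therefore apply on projective space, with $x+h_k(x,z)$ read as the state after the jump and $c\ge\max_k\|D_k\|^2$. The proof of Lemma~\ref{lem:reach} applies there too. By \eqref{eq:psi} and the chain rule for Stratonovich integrals,
\[
g_k(0)=\Pi^\perp C_k\bar\psi,\qquad b_k(0)\in\Pi^\perp A_k\bar\psi+\R\,g_k(0).
\]

\emph{Step 2: hypotheses \textbf{A1}--\textbf{A3}.} Let $Z$ consist of the target and the rays of $D_k^{-1}\bar\psi$ for invertible $D_k$. The field $g_j$ vanishes only at eigenvectors of $C_j$. So for almost every $C_j$ it vanishes nowhere on $Z$. An invertible $D_k$ acts on projective space as a bi-Lipschitz map. Its jumps can therefore land within $r$ of the target only from within $\kappa r$ of $Z$. The jumps of the other $D_k$ land at a distance from the target that is bounded below. Hence \textbf{A1} holds for large $\kappa$.

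The map $H_0\mapsto-\i\Pi^\perp H_0\bar\psi$ is onto $\bar\psi^\perp$. For fixed $C_1,\dots,C_m$, hypothesis \textbf{A2} therefore fails only for $H_0$ in a finite union of proper affine subspaces. The map $C\mapsto\Pi^\perp C\bar\psi$ is also onto. So \textbf{A3} holds almost everywhere if $m\ge n$.

\emph{Step 3: hypothesis \textbf{A4}, for $m\ge2$.} Every real semisimple Lie algebra is generated by two elements~\cite{Kur}. This applies to $\mathfrak{sl}(d,\C)$, regarded as a real algebra. For a generating pair, some determinant of iterated brackets is nonzero. That determinant is a polynomial in the pair, so almost every pair generates.

Thus, for almost every $(C_1,C_2)$, the traceless parts generate $\mathfrak{sl}(d,\C)$. Since $SL(d,\C)$ acts transitively on projective space, the fields $g_1,g_2$ are then bracket generating. By the Chow--Rashevskii theorem, their flows connect any two points. Lemma~\ref{lem:reach}, with $\Gamma$ the whole space, gives \textbf{A4}.

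\emph{Step 4: conclusion.} Parts (i) and (ii) follow from Theorem~\ref{thm:main}. Under heterodyne detection pure states again remain pure, and the noise matrix at the target has columns $g_k(0)/\sqrt2$ and $\i g_k(0)/\sqrt2$. These are independent over $\R$, so (iii) follows from Proposition~\ref{prop:rank}.
\end{proof}

The theorem allows $H_k=D_k=0$ for all $k\ge1$. The controller then only chooses which channel to couple and monitor. For a qubit two channels suffice, and doubling the number of correct digits costs asymptotically one more switch.

\section{Conclusion}

Under \textbf{A1}--\textbf{A4}, the cost of entering a ball of radius $\eps$ is $(n-1)\log_2\log(1/\eps)+O(1)$. The leading term depends only on the dimension. The sizes of the drifts, the jump rates and any modes beyond the first $n$ affect only the bounded term. For perfectly monitored pure states with generic coefficients and enough modes, the same Lindblad generators have doubly logarithmic cost under homodyne detection and at least logarithmic cost under heterodyne detection.

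For fewer than $n$ modes, and for noise of higher rank, we have proved lower bounds only. The exact cost in these cases is left open, as is the cost for mixed initial states, imperfect detection and target subspaces of higher dimension.

\appendix
\section{Appendix}

\paragraph{Starting points of runs.} The next lemma and its proof are valid for scalar and for vector noise.

\begin{lemma}\label{lem:runs}
Assume \emph{\textbf{A1}} and fix $R\in(0,1]$. Then the times \eqref{eq:runs} satisfy \eqref{eq:starts}, with a constant that does not depend on the law.
\end{lemma}

\begin{proof}
Write $\E_i=\E[\,\cdot\,|\Fc_i]$.

\emph{Step 1: the number of runs.} The coefficients are bounded on $\bar\Lambda_R$, and jumps occur at rate at most $2c$. By Doob's inequality there is $t_0>0$, independent of the law, such that $\P(\ft_a-\fs_a\ge t_0|\Fc_{\fs_a})\ge1/2$ on $\{\fs_a<\infty\}$. At most $1+1/t_0$ runs of length at least $t_0$ start in $(i,i+1]$. Hence
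\[
\E_i\,\#\{a:i<\fs_a\le i+1\}\le2(1+1/t_0).
\]
A run that starts at a positive time does so either at a jump or with $|X_{\fs_a}|=R/2$. It remains to treat the runs that start at jumps.

\emph{Step 2: time spent near $Z$.} Fix $w\in Z$, and $\delta>0$ such that $|g_k(x)|\ge\delta$ for $|x-w|\le\delta$ and all $k$. Let $\chi$ be a smooth compactly supported function equal to $1$ on this ball. For $r\le\delta$ set
\[
\phi_r(x)=\chi(x)\sqrt{r^2+|x-w|^2}.
\]
The function $\phi_r$ and its gradient are bounded uniformly in $r$, and so is its Hessian outside the ball. Inside the ball,
\[
D^2\phi_r(x)\ge r^2(r^2+|x-w|^2)^{-3/2}\,\mathrm{Id}.
\]
The generator of mode $k$ therefore satisfies
\[
\nabla\phi_r\cdot\hat f_k+\tfrac12\Tr(g_k^\top D^2\phi_r\,g_k)+\int_{|z|\le c}\big(\phi_r(x+h_k(x,z))-\phi_r(x)\big)\d z\ \ge\ \frac{\delta^2}{6r}\id_{\{|x-w|\le r\}}-K .
\]
Dynkin's formula gives $\E_i\int_i^{i+1}\id_{\{|X_t-w|\le r\}}\d t\le Kr$. For $r>\delta$ this bound is trivial.

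\emph{Step 3: jumps.} For $r\le1$, let $\mu(r)$ be the conditional expectation, given $\Fc_i$, of the number of jump times $t\in(i,i+1]$ with $|X_t|\le r$. The compensation formula, \textbf{A1} and Step~2 give
\[
\mu(r)\le\kappa r+2c\,\E_i\int_i^{i+1}\id_{\{\mathrm{dist}(X_t,Z)\le\kappa r\}}\d t\le Kr .
\]
In particular, almost surely no jump lands at $0$. The runs that start at jumps contribute at most $\sum_{j\ge0}2^{(j+1)/2}\mu(2^{-j})\le K$ to \eqref{eq:starts}.
\end{proof}

\paragraph{Reaching a fixed neighbourhood.} We use the support theorem of Stroock and Varadhan~\cite{SV} in the following form, which follows by truncating the coefficients outside a ball. Take a solution of $\dot x=b_k(x)+w\,g_k(x)$ on a compact time interval, with $w$ constant. With positive probability, the diffusion \eqref{eq:Y} started at the same point stays within any prescribed distance of it.

\begin{lemma}\label{lem:reach}
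Suppose that some feedback law brings the state into a compact set $\Gamma$, with expected time plus number of switches bounded on bounded sets of initial states. Suppose also that, from each point of $\Gamma$, one can come arbitrarily close to $0$ along finitely many integral curves of the fields $\pm g_k$. Then \emph{\textbf{A4}} holds.
\end{lemma}

\begin{proof}
Fix $r>0$ and $x\in\Gamma$. Choose modes $k_1,\dots,k_p$ and real numbers $w_1,\dots,w_p$ such that following the flows of $g_{k_i}$ for the signed times $w_i$ takes $x$ into $\Lambda_r$. For small $\delta>0$, following the fields $b_{k_i}+(w_i/\delta)g_{k_i}$ for time $\delta$ each also takes $x$ into $\Lambda_r$.

Run these modes for time $\delta$ each. By the support theorem, with positive probability there is no Poisson atom, the trajectory stays in a large open ball, and it ends in $\Lambda_r$. By continuous dependence on the initial state, this probability is bounded below on a neighbourhood of $x$.

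By compactness, finitely many such schedules, one ball and one positive lower bound serve all of $\Gamma$. Abandon a schedule at a jump or on exit from the ball. After any failure the state lies in a fixed bounded set; return to $\Gamma$ and try again. Each trial has bounded expected cost, and the number of trials is dominated by a geometric random variable.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BG} A.~Barchielli and M.~Gregoratti. \emph{Quantum Trajectories and Measurements in Continuous Time}. Springer, 2009.
\bibitem{BCK} G.~Ben Arous, M.~Cranston and W.~S.~Kendall. Coupling constructions for hypoelliptic diffusions: two examples. \emph{Proc. Sympos. Pure Math.} 57, 1995.
\bibitem{DV} R.~C.~Dalang and L.~Vinckenbosch. Optimal expulsion and optimal confinement of a Brownian particle with a switching cost. arXiv:1211.1595.
\bibitem{ENP} R.~Eldan, F.~Nazarov and Y.~Peres. How many matrices can be spectrally balanced simultaneously? arXiv:1606.01680.
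\bibitem{GT} T.~Grigoletto and F.~Ticozzi. Stabilization via feedback switching for quantum stochastic dynamics. arXiv:2012.08712.
\bibitem{HLM} J.~P.~Hespanha, D.~Liberzon and A.~S.~Morse. Hysteresis-based switching algorithms for supervisory control of uncertain systems. \emph{Automatica} 39, 2003.
\bibitem{Jac} K.~Jacobs. Feedback control using only quantum back-action. \emph{New J. Phys.} 12, 2010.
\bibitem{Kur} M.~Kuranishi. On everywhere dense imbedding of free groups in Lie groups. \emph{Nagoya Math. J.} 2, 1951.
\bibitem{LGT} W.~Liang, T.~Grigoletto and F.~Ticozzi. Dissipative feedback switching for quantum stabilization. arXiv:2209.11709.
\bibitem{LG} W.~Liang and G.~Guo. Stabilization of jump-diffusion stochastic differential equations by hysteresis switching. arXiv:2507.15191.
\bibitem{LZGD} W.~Liang, J.~Zhang, G.~Guo and D.~Dong. Measurement-based feedback of open quantum systems: a control-theoretic review and tutorial. arXiv:2609.06111.
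\bibitem{MSV} A.~Mandelbaum, L.~A.~Shepp and R.~J.~Vanderbei. Optimal switching between a pair of Brownian motions. \emph{Ann. Probab.} 18, 1990.
\bibitem{MvH} M.~Mirrahimi and R.~van Handel. Stabilizing feedback controls for quantum systems. \emph{SIAM J. Control Optim.} 46, 2007.
\bibitem{MMG} A.~S.~Morse, D.~Q.~Mayne and G.~C.~Goodwin. Applications of hysteresis switching in parameter adaptive control. \emph{IEEE Trans. Automat. Control} 37, 1992.
\bibitem{OR} J.~M.~Ortega and W.~C.~Rheinboldt. \emph{Iterative Solution of Nonlinear Equations in Several Variables}. Academic Press, 1970.
\bibitem{Pel} C.~Pellegrini. Markov chains approximation of jump-diffusion stochastic master equations. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46, 2010.
\bibitem{PPS} Y.~Peres, S.~Popov and P.~Sousi. On recurrence and transience of self-interacting random walks. \emph{Bull. Braz. Math. Soc.} 44, 2013.
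\bibitem{SV} D.~W.~Stroock and S.~R.~S.~Varadhan. On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.}, Vol.~III, 1972.
\end{thebibliography}
\end{document}
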